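# Shattering Determines the Minimax Exponent of Zero-Run Membership Inference Evaluation under Convex Models and Bounded Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-run evaluation of a membership inference attack measures memorization from one deployed model, using members and non-members that differ in distribution. It is an observational study in which every record can influence every score. We ask how accurately the causal effect of membership can be estimated in this regime. We assume bounded scores, overlap, independent memberships, and an unknown influence matrix of bounded operator norm. The propensity logit and the mean non-member score lie in arbitrary bounded convex classes $\mathcal F$ and $\mathcal G$, each on its own feature space. We prove that the minimax error, in the worst case over the features, is
$$n^{-1/2}+\max_{k\le n}\min\{\gamma_k(\mathcal F)\gamma_k(\mathcal G),\,k/n\}$$
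up to a factor $n^{o(1)}$, where $\gamma_k$ is the largest margin at which a class shatters $k$ points. This can be polynomially smaller than the usual guarantees for inverse probability weighting and doubly robust estimation. Our estimator is not computationally efficient. It replaces cross-fitting by a sequence of randomized balancing steps. The lower bound holds even with white-box access, and the formula can fail without convexity.

## 1 Introduction

Regulators and data owners who want to know what a large model has memorized can rarely retrain it. They run a membership inference attack (MIA) on known members and known non-members and compare the scores. The two groups usually differ in topic, style or date, so the comparison mixes memorization with distribution shift [4].

Even et al. [1] formulate this *zero-run* regime as a causal problem. Membership is the treatment and the attack score is the outcome. Distribution shift is confounding, and the shared model creates interference. They analyze inverse probability weighting (IPW) for stable algorithms, with an error that is first order in the error of an independently fitted propensity score. They also propose a doubly robust estimator (AIPW), without a rate under interference.

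However, these results do not say what accuracy is possible. The standard theory of doubly robust estimation relies on splitting the data into independent folds. Here the scores in one fold depend on the memberships in the other. Moreover, evaluators fit probes, kernel machines and ensembles on high-dimensional features, so an answer should not be tied to a particular basis or smoothness class.

**Contributions.** Under the assumptions of Section 2, we obtain the following.

1. **A characterization for all convex models.** For bounded interference, the shattering margins of the two models determine the worst-case minimax error up to a factor $e^{O(\sqrt{\log n})}$ (Theorem 3.2).
2. **An estimator without cross-fitting.** It attains this accuracy for every set of features. It needs a bound on the strength of interference, but not its pattern (Theorem 4.1).
3. **An exact obstruction.** We construct two families of stable, interpolating algorithms with different effects. The memberships and the released model have the same joint law under both (Theorem 5.1).
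4. **The role of convexity.** For a sparse propensity model, the minimax error exceeds the formula by a power of $n$ (Proposition 3.3).

## 2 Background

### 2.1 Zero-Run Evaluation

We condition on the records $X_1,\dots,X_n$. The memberships $A_i\sim\mathrm{Bernoulli}(\pi_i)$ are independent. The trained model is $\theta=\mathcal A(\mathcal D\cup\{X_i:A_i=1\})$, and the scores are $Y_i=s_{\rm MIA}(X_i,\theta)\in[-1,1]$.

The background data $\mathcal D$ and any global seed are fixed and unknown. Training may also use hidden variables $\xi_j$, one per record, which are independent of each other and of $A$. Thus $Y$ is a function of the independent pairs $Z_j=(A_j,\xi_j)$.

Let $\mu_i=\mathbb E[Y_i\mid A_i=0]$ and $\tau_i=\mathbb E[Y_i\mid A_i=1]-\mu_i$. By independence, $\tau_i$ is the causal effect of including $X_i$ on its own score, averaged over the other memberships. The target is
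$$\tau=\frac{N}{\bar\pi},\qquad N=\frac1n\sum_i\pi_i\tau_i,\qquad \bar\pi=\frac1n\sum_i\pi_i .$$
This is the causal membership advantage of [1], an effect on the treated, taken conditionally on the records.

### 2.2 Interference and Confounding

**Assumption 2.1 (Interference).** For $i\ne j$, let $\Gamma_{ij}$ be the largest change in $Y_i$ caused by changing $Z_j$ alone, and set $\Gamma_{ii}=0$. Then $\|\Gamma\|_{\rm op}\le\lambda$, where $1\le\lambda\le\sqrt n$.

A record's effect on its own score is unrestricted. If each record changes every other score by at most $\beta$, then $\|\Gamma\|_{\rm op}\le n\beta$. Bounded row and column sums also give bounded $\lambda$. This condition replaces the two stability conditions of [1].

**Assumption 2.2 (Convex models).** Each record has known features $x_i\in\mathcal X$ and $x_i'\in\mathcal X'$, and
$$\log\frac{\pi_i}{1-\pi_i}=f(x_i),\qquad \mu_i=g(x_i')\qquad\text{for some } f\in\mathcal F,\ g\in\mathcal G .$$
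Here $\mathcal F\subset[-L,L]^{\mathcal X}$ and $\mathcal G\subset[-\frac12,\frac12]^{\mathcal X'}$ are nonempty and convex.

The bound $L$ expresses overlap. Either class may contain all functions with the stated range, and the effects $\tau_i$ are not modeled. We call the list of features the *design*. The minimax error is
$$R_n=\sup_{\rm design}\ \inf_{\hat\tau}\ \sup\ \mathbb E|\hat\tau-\tau| ,$$
where the inner supremum runs over all instances satisfying both assumptions. Estimators may be randomized and may use the records, $A$, $\theta$ and $s_{\rm MIA}$. Throughout, $c$ and $C$ denote positive constants that depend only on $L$.

## 3 The Accuracy of Zero-Run Evaluation

**Definition 3.1 (Shattering margin).** The margin $\gamma_k(\mathcal F)$ is the supremum of all $\gamma\ge0$ such that, for some $x_1,\dots,x_k$, the set $\{(f(x_1),\dots,f(x_k)):f\in\mathcal F\}$ contains a translate of $[-\gamma,\gamma]^k$.

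For convex classes this is the inverse of the fat-shattering dimension [14]. Indeed, a convex set that meets all $2^k$ orthants based at a point contains that point.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, let*
$$r_n=\max_{1\le k\le n}\min\Big\{\gamma_k(\mathcal F)\,\gamma_k(\mathcal G),\ \frac{\lambda k}{n}\Big\}.$$
*Then, for $n\ge2$,*
$$c\Big(\frac{\lambda}{\sqrt n}+\min\Big\{r_n,\frac1\lambda\Big\}\Big)\ \le\ R_n\ \le\ \frac{C\lambda}{\sqrt n}+e^{C\sqrt{\log n}}\,r_n .$$
*In particular, $R_n=n^{o(1)}(\lambda n^{-1/2}+r_n)$ if $\lambda$ is bounded or if $\lambda r_n\le1$.*

The classes may depend on $n$, and their margins need not decay regularly.

Suppose that $\lambda$ is bounded, $\gamma_k(\mathcal F)\asymp k^{-s}$ and $\gamma_k(\mathcal G)\asymp k^{-t}$. The minimax exponent is then
$$\min\Big\{\frac12,\ \frac{s+t}{1+s+t}\Big\},$$
and $R_n\asymp n^{-1/2}$ when $s+t>1$. The usual AIPW remainder is the product of two regression rates, with exponent $\frac{s}{1+2s}+\frac{t}{1+2t}$. By strict concavity, this is smaller than $\frac{s+t}{1+s+t}$ whenever $s\neq t$.

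| Logit model | Outcome model | $(s,t)$ | Product of regression rates | $R_n$, up to $n^{o(1)}$ |
|---|---|---|---|---|
| monotone in a date | none | $(1,0)$ | $n^{-1/3}$ | $n^{-1/2}$ |
| linear probe | none | $(\frac12,0)$ | $n^{-1/4}$ | $n^{-1/3}$ |
| none | linear probe | $(0,\frac12)$ | $n^{-1/4}$ | $n^{-1/3}$ |
| linear probe | linear probe | $(\frac12,\frac12)$ | $n^{-1/2}$ | $n^{-1/2}$ |

*Table 1: Examples with bounded $\lambda$. A linear probe is a norm-bounded linear function on the unit ball of an infinite-dimensional Hilbert space.*

The third row shows that interference has a real cost. Without it, balancing weights reach $n^{-1/2}$ (see [11]). One chooses $p\in[0,e^L]^n$ to minimize the norm of $\frac1n\sum_i(A_i-(1-A_i)p_i)x_i'$. The true odds make this norm $O(n^{-1/2})$ in expectation, and the score noise is independent and centered given $A$. Interference destroys the last property.

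**Remark (Shared features).** If one requires $x_i=x_i'$, the upper bound is unchanged. The lower bound persists when the two margins are approached on the same points. This holds if one class is unrestricted or is a multiple of the other.

**Proposition 3.3 (Convexity is needed).** *Let $\lambda=1$. Let $\mathcal F$ consist of the functions $\mathbb N\to[-1,1]$ with at most $\sqrt n$ nonzero values, and let $\mathcal G=[-\frac12,\frac12]^{\mathbb N}$. Then $r_n\le n^{-1/2}$, but $R_n\ge cn^{-1/3}/\log n$ for large $n$.*

> **Insight #1.** For convex models and bounded interference, the minimax exponent depends on the two models only through the product of their shattering margins.

## 4 Adjusting for Confounders Without Cross-Fitting

An *$a$-net* of a class is a subset that approximates every member within root-mean-square distance $a$ on the design.

**Theorem 4.1.** *Fix a design with $n\ge2$, and let Assumptions 2.1 and 2.2 hold. Suppose that $\mathcal F$ has an $a$-net and $\mathcal G$ has a $b$-net, each of size at most $e^k$, where $k\ge1$, $a,b>0$ and $ab\le\lambda k/n$. Then some estimator based on $(A,Y)$ satisfies*
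$$\mathbb E|\hat\tau-\tau|\le \frac{C\lambda}{\sqrt n}+e^{C\sqrt{\log n}}\,\frac{\lambda k}{n}.$$

Write $D_i=1-A_i$, $w_i=\pi_i/(1-\pi_i)$ and $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. Products of vectors are taken coordinatewise. We estimate $N$ by the AIPW expression
$$T(p,q)=\langle A-Dp,\ Y-q\rangle .$$
For deterministic $p$ and $q$, direct computation gives
$$\bar T(p,q):=\mathbb E\,T(p,q)=N+\langle(1-\pi)(w-p),\ \mu-q\rangle. \tag{1}$$
The fits $\hat p$ and $\hat q$ are built from three ingredients.

**Balancing.** Since $ab\le\lambda k/n$, one of the two nuisances can be learned down to its noise level. We fit the other one coarsely. We then correct it until its residual is almost orthogonal to the possible errors of the first. This makes the bias in (1) much smaller than the product of the two errors.

**Randomized corrections.** The corrections decrease geometrically in size, and each is drawn from a Gibbs distribution. For bounded $\lambda$, a correction of size $\rho$ carries about $k^2/(n\rho^2)$ nats of information about the data. Reusing the data then costs about $k/n$ per correction, whatever its size.

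**Saturation.** An exact projection can place very large values on a few records. We use a concave score whose slope stops depending on the data at such records. The sup norm then grows by a constant factor per step, while the imbalance shrinks by $e^{\Theta(\sqrt{\log n})}$.

Appendix B gives the estimator and the proof.

> **Insight #2.** Under interference, making each fitted correction reveal little about the data can replace the independence between folds.

## 5 Hiding Memorization Behind Distribution Shift

**Theorem 5.1.** *Let $k\le n$. Suppose that, on some $k$ feature pairs, the values of $\mathcal F$ contain a translate of $[-a,a]^k$ and the values of $\mathcal G$ contain a translate of $[-b,b]^k$, with $a,b>0$. Then there are a design and two priors on instances satisfying Assumptions 2.1 and 2.2 such that:*

1. *every member has score $1$;*
2. *$(A,\theta)$ has the same law under both priors, and the score function is the same;*
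3. *the prior means of $N$ differ by at least $c\min\{ab,\ \lambda k/n,\ \sqrt{k/n}\}$.*

The records form $k$ blocks, each with its own unknown logit. In each block, the algorithm releases a function of the rank of the true logit in the evaluator's posterior. Given the data, this rank is uniform, so reflecting it changes nothing observable. Given the true logit, it responds to each membership, and the reflection reverses the sign of that response.

> **Insight #3.** A stable, interpolating algorithm can make part of its memorization indistinguishable from distribution shift, even to an evaluator who sees the whole model.

## 6 Related Work

**Zero-run evaluation.** The estimand and the AIPW form come from Even et al. [1]. Cebere et al. [2] derive differential privacy lower bounds from exact or conservative propensity scores. Yang et al. [3] transport scores from shifted non-members. These works give procedures, whereas we study the best possible estimation error.

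**Causal inference under interference.** Sävje, Aronow and Hudgens [5] show that standard estimators tolerate limited unknown interference in experiments. Kandiros, Harshaw and Sävje [8] develop a minimax theory for network experiments. Doubly robust methods for observational data use a known network [6] or an observed shared state [7]. Here both the propensity score and the interference pattern are unknown.

**Beyond the product rate.** For independent units, the product rate of [9] can be improved by higher-order influence functions [10] and by balancing [11]. The closest upper bounds are those of Gu, Yin, Cai and Fan [12] for general model classes; see also Gu [13]. The remainder in [12] is an approximation error plus a squared stochastic error. Its analysis uses sample splitting and outcome noise that is centered given all treatments. Neither is available here.

**Origins of the techniques.** Gibbs selection is the exponential mechanism [16]. Bounding selection bias by information is due to Russo and Zou [17] and Xu and Raginsky [18]. Iterative correction of residuals appears in targeted learning [19] and in multicalibration [20], which also uses randomization to reuse data. The lower bound is in the spirit of the confounding between peer effects and shared causes [21, 22]. It uses the approximate frequentist validity of posterior quantiles [23].

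## 7 Conclusion

For bounded interference, we determined the worst-case minimax exponent of zero-run evaluation for every pair of bounded convex models. The proofs apply to any observational study with independent treatments and bounded outcomes that satisfies the same assumptions.

The estimator searches over nets and needs to know the two classes and $\lambda$. We do not know whether the factor $e^{C\sqrt{\log n}}$ is necessary, and the bounds need not match when $\lambda r_n$ is large. Particular designs can also be easier than the worst one.

## Appendix A. Preliminary Lemmas

Write $\|v\|^2=\langle v,v\rangle$, and let $[x]_B$ denote clipping to $[-B,B]$. A variable $G$ is *$s$-sub-Gaussian* if $\mathbb Ee^{t(G-\mathbb EG)}\le e^{t^2s^2/2}$ for all real $t$.

**Lemma A.1.** *Suppose that $\phi_i(A_i,Y_i)$ ranges over an interval of length $\ell_i$ and is $\ell_i$-Lipschitz in $Y_i$. Then $\frac1n\sum_i\phi_i$ is $\lambda\|\ell\|/\sqrt n$-sub-Gaussian. The factor $\lambda$ can be dropped if no $\phi_i$ depends on $Y_i$.*

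*Proof.* Changing $Z_j$ changes the average by at most $(\ell_j+(\Gamma^\top\ell)_j)/n$. The second term is absent if no $\phi_i$ depends on $Y_i$. Apply McDiarmid's bound on the moment generating function. ∎

Consider a sequence of selections. Given the history $h$ of earlier choices, step $l$ has a finite set of candidates determined by $h$. It draws candidate $v$ with probability proportional to $\exp(\beta_l\Psi_h(v))$, where the score $\Psi_h(v)$ is a bounded function of $Z$. We write $\bar\Psi_h(v)$ for its mean with $h$ and $v$ held fixed.

**Lemma A.2.** *Suppose that every score at step $l$ is $s_l$-sub-Gaussian for each fixed history and candidate. Let $\hat h$ be the history after $j$ steps. If $G_h(Z)$ is centered and $s$-sub-Gaussian for each fixed $h$, then*
$$\mathbb E|G_{\hat h}|\le s\Big(2+5\sum_{l\le j}\beta_ls_l\Big).$$

*Proof.* Let $\bar Q$ be the law of the history obtained by using the mean scores. Let $I_l$ be the Kullback–Leibler divergence of the joint law of $Z$ and the first $l$ choices from $P_Z\otimes\bar Q$. The Donsker–Varadhan inequality gives
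$$\mathbb EG_{\hat h}\le s\sqrt{2I_j},\qquad \mathbb E|G_{\hat h}|\le s\sqrt{2I_j+2\log2}. \tag{2}$$
Put $\Delta_h=\Psi_h-\bar\Psi_h$. By Jensen's inequality, the log-likelihood ratio of step $l$ is at most
$$\beta_l\Big(\Delta_h(v)-\sum_{v'}\bar Q(v'\mid h)\Delta_h(v')\Big).$$
The bracket is centered and $2s_l$-sub-Gaussian for fixed $(h,v)$. The chain rule and (2) give $0\le I_l-I_{l-1}\le2\beta_ls_l\sqrt{2I_l}$. Hence $\sqrt{I_l}-\sqrt{I_{l-1}}\le3\beta_ls_l$. Sum over $l$ and use (2) again. ∎

**Lemma A.3.** *An estimator of $N$ with risk $r$ yields an estimator of $\tau$ with risk at most $C(r+n^{-1/2})$. An estimator of $\tau$ with risk $r$ yields an estimator of $N$ with risk at most $r+n^{-1/2}$.*

*Proof.* We have $|\tau|\le2$, $\bar\pi\ge c$ and $\mathbb E|\bar A-\bar\pi|\le1/(2\sqrt n)$, where $\bar A=\frac1n\sum_iA_i$. For the first claim, take $\hat\tau=[\hat N/\bar A]_2$, or $0$ if $\bar A=0$. Then $\bar\pi|\hat\tau-\tau|\le|\hat N-N|+6|\bar A-\bar\pi|$. For the second claim, take $\hat N=\bar A\hat\tau$. ∎

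## Appendix B. Proof of Theorem 4.1

We may assume that $n$ exceeds a constant depending on $L$. Put $\epsilon=\sqrt{k/n}$.

### B.1 The two targets

Each nuisance $u\in\{w,\mu\}$ has an observed response $U$ with $\mathbb EU=(1-\pi)u$.

- For $w$, the response is $U=A$. Its *noise factor* in Lemma A.1 is $1$. Exponentiating the net of $\mathcal F$ gives a net of radius $e^La$.
- For $\mu$, the response is $U=DY$. Its noise factor is $\lambda$, and its net has radius $b$.

Since $ab\le\lambda\epsilon^2$, one of the following cases holds.

| Case | Hard target $u$ | Easy target | $\sigma$ | $\sigma'$ | $\omega$ | $\mathcal V$ |
|---|---|---|---|---|---|---|
| I: $a\le\epsilon$ | $\mu$ | $w$ | $\lambda$ | $1$ | $w$ | $\mathcal F-\mathcal F$ |
| II: $b\le\lambda\epsilon$ | $w$ | $\mu$ | $1$ | $\lambda$ | $1$ | $\mathcal G-\mathcal G$ |

Here $\sigma$ and $\sigma'$ are the noise factors of the hard and easy targets, so $\sigma\sigma'=\lambda$. The easy target has a net of radius at most $C\sigma'\epsilon$.

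We restrict $\mathcal V$ to the design and take its closure, which is compact, convex and symmetric. Put $\|z\|_*=\max_{v\in\mathcal V}\langle z,v\rangle$. Differences of net points form a net $\mathcal V_0\subset\mathcal V$ that contains $0$ and has size at most $e^{2k}$. Its radius $\alpha$ is $2a$ in Case I and $2b$ in Case II. If $\alpha_u$ is the radius of the hard target's net, then $\alpha\alpha_u\le C\lambda\epsilon^2$.

Let $C_1\ge3e^L$ be the constant of Lemma B.1 below. Set
$$J=\lceil\sqrt{\log n}\rceil,\qquad M=C_1^{2J+2},\qquad \rho_j=2e^LM^{-j}.$$
Then $\rho_J<\epsilon$. The symbol $\lesssim$ hides a factor $M^C=e^{O(\sqrt{\log n})}$.

A selection at *level* $j$ uses $\beta=M^4k/\rho_j^2$. We call it *accurate* if the mean score of the chosen candidate is within $\rho_j^2/M^3$ of the best mean score.

### B.2 Regression steps

These steps apply to either target $u$. Start from any net point $q_0$, so that $\|q_0-u\|\le\rho_0$. At level $j$, select $q_{j+1}$ among the net points within distance $2\rho_j$ of $q_j$, using the score
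$$\Psi(q)=\langle U,q-q_j\rangle-\tfrac12\langle D,q^2-q_j^2\rangle .$$
Its mean is $-\frac12\langle1-\pi,(q-u)^2\rangle$ plus a term that does not depend on $q$.

Suppose that $\|q_j-u\|\le\rho_j$, that the net radius is at most $\rho_{j+2}$, and that the selection is accurate. The net point nearest to $u$ is then a candidate, so
$$\|q_{j+1}-u\|^2\le C(\rho_{j+2}^2+\rho_j^2/M^3)\le\rho_{j+1}^2. \tag{3}$$

### B.3 Balancing steps

Now let $u$ be the hard target. For a fixed vector $q$, put $R(q)=U-Dq$. Its mean is $\bar R(q)=(1-\pi)(u-q)$.

We call $q$ *$(\rho,B,\kappa)$-balanced* if $\|q\|_\infty\le B$ and some vector $d$ satisfies
$$\|d\|\le\rho,\qquad\|d\|_\infty\le B,\qquad\|\omega\bar R(q)-d\|_*\le\kappa .$$
In that case,
$$|\langle\omega\bar R(q),v\rangle|\le\kappa+\rho\|v\|\qquad\text{for all }v\in\mathcal V. \tag{4}$$

A balancing step at level $j$ uses $\rho=\rho_j$. Its inputs are numbers $1\le B\le\sqrt M$ and $\kappa>0$, a vector $q$ with $\|q\|_\infty\le B$, and weights $\hat\omega\in[e^{-L},e^L]^n$. Let $B'=C_2B$, where the constant $C_2\ge4$ is fixed below. Define
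$$\psi_i(x)=\Big[R_i(q)-D_i[x]_{B'}-\frac{x}{M^3}\Big]_{2B'},$$
$$\Psi(v)=\frac1n\sum_i\hat\omega_i\int_0^{v_i}\psi_i(x)\,dx,\qquad H(v)=\frac1n\sum_i\int_0^{v_i}[x]_{B'}\,dx .$$
The function $H$ is the Huber loss. Its $i$th summand is at least $\frac12\min\{v_i^2,B'|v_i|\}$, so $\|[v]_{B'}\|^2\le2H(v)$.

The candidates are the vectors $v\in(\rho^2/\kappa)\mathcal V_0$ with $H(v)\le C_3\rho^2$, where $C_3$ is also fixed below. We select $\hat v$ with score $\Psi$ and return $q^+=q+[\hat v]_{B'}$. Whichever candidate is chosen,
$$\|q^+-q\|\le C\rho,\qquad\|q^+\|_\infty\le CB. \tag{5}$$

**Lemma B.1.** *There are constants $C_1,C_2,C_3$, depending only on $L$, with the following property. Suppose that $q$ is $(\rho,B,\kappa)$-balanced and that $\|\hat\omega-\omega\|\le\rho/M^2$. Suppose also that $\kappa\ge M^3\alpha\delta$ for some $\delta\ge\max\{\rho,\|q-u\|\}$. If the selection is accurate, then $q^+$ is $(\rho/M,C_1B,C_1\kappa)$-balanced.*

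*Proof.* **Concavity.** Let $\eta>0$ be a constant lower bound on $\hat\omega_i(1-\pi_i)$. Since $|R_i(q)|\le2B\le B'/2$, the outer clipping in $\psi_i$ is inactive for $|x|\le B'$. Outside that interval, $[x]_{B'}$ is locally constant. Hence $\psi_i(x)+D_i[x]_{B'}$ is nonincreasing, and $\bar\Psi+\eta H$ is concave. Its gradient at $0$, for the inner product $\langle\cdot,\cdot\rangle$, is $\hat\omega\bar R(q)$.

Put $d_1=d+(\hat\omega-\omega)\bar R(q)$. Then $\|d_1\|\le2\rho$, $\|d_1\|_\infty\le CB$ and $\|\hat\omega\bar R(q)-d_1\|_*\le\kappa$. Choose $C_2$ so that $\|d_1\|_\infty\le\eta B'/2$. Fenchel's inequality for the Huber loss gives
$$\langle d_1,v\rangle\le\tfrac\eta2H(v)+\|d_1\|^2/\eta .$$
Bounding $\bar\Psi+\eta H$ by its tangent at $0$, we obtain
$$\bar\Psi(v)\le C\rho^2-\tfrac\eta2H(v)\qquad\text{for all }v\in(\rho^2/\kappa)\mathcal V. \tag{6}$$

**The population maximizer.** Let $v^*$ maximize $\bar\Psi$ over $(\rho^2/\kappa)\mathcal V$. Let $z=\hat\omega\,\mathbb E\psi(v^*)$ be the gradient there. Since $\bar\Psi(0)=0$, (6) gives $0\le\bar\Psi(v^*)\le C\rho^2$ and $H(v^*)\le C\rho^2$. First-order optimality and concavity give
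$$(\rho^2/\kappa)\|z\|_*=\langle z,v^*\rangle\le\bar\Psi(v^*).$$
Therefore $\|z\|_*\le C\kappa$.

Let $e_i=R_i(q)-D_i[v_i^*]_{B'}-\psi_i(v_i^*)$. Then $|e_i|\le\min\{|v_i^*|/M^3,\,4B'\}$, which implies
$$\|\mathbb Ee\|^2\le8H(v^*)/M^3\le C\rho^2/M^3. \tag{7}$$
In particular, $\|z\|\le C(\|\bar R(q)\|+\|[v^*]_{B'}\|+\|\mathbb Ee\|)\le C\delta$.

**The selected point.** Some $v^0\in(\rho^2/\kappa)\mathcal V_0$ satisfies
$$\|v^0-v^*\|\le\rho^2\alpha/\kappa\le\rho^2/(M^3\delta).$$
The gradient of $\bar\Psi$ is $C$-Lipschitz and $\|z\|\le C\delta$, so $\bar\Psi(v^0)\ge\bar\Psi(v^*)-C\rho^2/M^3$. By (6), $v^0$ is a candidate if $C_3$ is large enough. Accuracy then gives $\bar\Psi(\hat v)\ge\bar\Psi(v^*)-C\rho^2/M^3$.

On the other hand, $\bar\Psi+\eta H$ is concave and $\langle z,\hat v-v^*\rangle\le0$. Hence
$$\bar\Psi(v^*)-\bar\Psi(\hat v)\ge\eta\Big(H(\hat v)-H(v^*)-\langle[v^*]_{B'},\hat v-v^*\rangle\Big)\ge\frac\eta2\big\|[\hat v]_{B'}-[v^*]_{B'}\big\|^2 .$$
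The last inequality holds because $H$ is convex with a $1$-Lipschitz gradient. It follows that
$$\big\|[\hat v]_{B'}-[v^*]_{B'}\big\|\le C\rho M^{-3/2}. \tag{8}$$

**The new residual.** Take $d^+=\omega\bar R(q^+)-z$. Expanding,
$$d^+=(\omega-\hat\omega)\bar R(q^+)+\hat\omega\Big((1-\pi)\big([v^*]_{B'}-[\hat v]_{B'}\big)+\mathbb Ee\Big).$$
Thus $\|d^+\|_\infty\le CB$. By (7), (8) and $B\le\sqrt M$, we have $\|d^+\|\le C\rho M^{-3/2}\le\rho/M$. Finally, $\|\omega\bar R(q^+)-d^+\|_*=\|z\|_*\le C\kappa$. Together with (5), this proves the lemma. None of the constants depends on $M$. ∎

### B.4 The estimator

Let $j_1$ be the first $j$ with $\rho_j<M^{10}\sigma\epsilon$. Let $j_0$ be the smaller of $j_1$ and the first $j$ with $\rho_{j+2}<\alpha_u$. Both indices are deterministic and at most $J$.

1. Run regression steps for the hard target at the levels $j<j_0$.
2. Run balancing steps at the levels $j_0\le j<j_1$, with
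$$B_j=C_1^{j-j_0+1},\qquad\kappa_j=C_1^{j-j_0}M^3\alpha\delta,\qquad\delta=C_4\rho_{j_0},$$
where $C_4$ is a large constant. In Case II, use $\hat\omega=1$. In Case I, first advance the regression for $w$ through level $j+1$, and use its output as $\hat\omega$.
3. Complete the regression for the easy target at all levels with $\rho_j\ge M^9\sigma'\epsilon$.

Let $q_0,\dots,q_{j_1}$ be the iterates for the hard target. Let $\hat p$ and $\hat q$ be the final fits of $w$ and $\mu$. We return $\hat N=T(\hat p,\hat q)$.

**All selections are accurate with high probability.** Consider a level-$j$ selection whose target has noise factor $\sigma_*$. We claim that, for every fixed history and candidate, its score is $M^4\sigma_*\rho_j/\sqrt n$-sub-Gaussian.

For a regression step, this is immediate from Lemma A.1. For a balancing step, (5) gives $\|q_j\|_\infty\le B_j\le\sqrt M$ for every history. When $|x|\ge4B'M^3$, we have $\psi_i(x)=-2B'\operatorname{sign}(x)$ regardless of the data. So Lemma A.1 applies with $\ell_i=CB'M^3|[v_i]_{B'}|$. Every candidate has $\|[v]_{B'}\|\le C\rho_j$, which proves the claim.

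There are at most $2J$ selections, each with at most $e^{2k}$ candidates. We take a union bound over all histories and candidates. With probability at least $1-1/n$, every level-$j$ score is within $M^5\sigma_*\rho_j\epsilon$ of its mean. Every selection has $\rho_j\ge M^9\sigma_*\epsilon$, so this deviation is at most $\rho_j^2/M^4$.

A Gibbs draw has a score within $(2k+2\log n)/\beta$ of the largest one, except with probability $n^{-2}$. Since $M/\log n\to\infty$, all selections are accurate with probability at least $1-2/n$.

**Consequences of accuracy.** On this event, (3) shows that the easy target is estimated with error $\lesssim\sigma'\epsilon$. In Case I, the easy levels used in step 2 satisfy $\rho_{j+1}\ge M^9\epsilon$. So (3) also gives $\|\hat\omega-w\|\le\rho_{j+2}=\rho_j/M^2$.

For the hard target, (3) gives $\|q_{j_0}-u\|\le\rho_{j_0}$. Since $\omega(1-\pi)\le1$, the choice $d=\omega\bar R(q_{j_0})$ shows that $q_{j_0}$ is $(\rho_{j_0},C_1,0)$-balanced. By (5), all later iterates satisfy $\|q_j-u\|\le\delta$ if $C_4$ is large. Lemma B.1 therefore applies at every balancing step.

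If there is any balancing step, then $\delta\lesssim\alpha_u$, so $\kappa_j\lesssim\lambda\epsilon^2$. In all cases, $q_{j_1}$ is $(\rho,B,\kappa)$-balanced with
$$\rho\lesssim\sigma\epsilon,\qquad B\lesssim1,\qquad\kappa\lesssim\lambda\epsilon^2. \tag{9}$$

### B.5 The error

Write $\tilde T=T-\bar T$. Define $W(q)=\tilde T(w,q)$ in Case I and $W(q)=\tilde T(q,\mu)$ in Case II. Then
$$\hat N-N=\big(\bar T(\hat p,\hat q)-N\big)+\big(\tilde T(\hat p,\hat q)-W(q_{j_1})\big)+W(q_{j_1}).$$

**First term.** In Case II, (1) shows that this term equals $\langle\bar R(\hat p),\mu-\hat q\rangle$, and $\mu-\hat q\in\mathcal V$. By (4) and (9), its absolute value is $\lesssim\lambda\epsilon^2$.

In Case I, it equals $\langle\bar R(\hat q),w-\hat p\rangle$, where $\hat p=e^{\hat f}$ for some $\hat f\in\mathcal F$. Coordinatewise,
$$w-\hat p=w(f-\hat f)+O\big((f-\hat f)^2\big),$$
and $\|f-\hat f\|\lesssim\epsilon$. We apply (4) to the linear part and $\|\bar R(\hat q)\|_\infty\lesssim1$ to the remainder. The bound is again $\lesssim\lambda\epsilon^2$.

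**Second term.** Fix a complete history, and let $\Delta$ be the norm of the error of its easy fit. By Lemma A.1, the term is centered and sub-Gaussian with parameter $\lesssim\sigma\Delta/\sqrt n$. A union bound over histories shows that its absolute value is $\lesssim\sigma\Delta\epsilon$ with probability at least $1-1/n$. When all selections are accurate, this is $\lesssim\lambda\epsilon^2$.

The first two terms are always $\lesssim1$ in absolute value. The exceptional events therefore contribute $\lesssim1/n\le\lambda\epsilon^2$ to the risk.

**Third term.** Lemma A.1 gives $\mathbb E|W(q_0)|\le C\lambda/\sqrt n$. For each fixed history, $\|q_{j+1}-q_j\|\le C\rho_j$. Hence $W(q_{j+1})-W(q_j)$ is centered and $C\sigma'\rho_j/\sqrt n$-sub-Gaussian. In Case I, this uses the fact that the increment does not involve $Y$.

Every selection up to the one producing $q_{j+1}$ has level at most $j+1$ and noise factor at most $\sigma$. For each of them, $\beta_ls_l\le M^9k\sigma/(\rho_j\sqrt n)$. Lemma A.2 gives
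$$\mathbb E|W(q_{j+1})-W(q_j)|\le\frac{C\sigma'\rho_j}{\sqrt n}+CJM^9\,\frac{\lambda k}{n}.$$
We sum over $j<j_1$ and use $\sum_j\rho_j\le C$. Adding the three terms gives
$$\mathbb E|\hat N-N|\le C\lambda/\sqrt n+M^C\lambda k/n .$$
Lemma A.3 completes the proof. ∎

## Appendix C. Proof of Theorem 5.1

**Construction.** Replacing $a$ by $\min\{a,1\}$ changes only constants. Split the records into $k$ blocks with sizes between $n/(2k)$ and $2n/k$. Give each block one of the feature pairs.

We describe one block, of size $m$. Let $f^0$ and $g^0$ be its coordinates of the two cube centers. Its logit is $f^0+t$, where $t$ is uniform on $[-a,a]$, independently across blocks. We write $\mathbb E_t$ for expectation given these parameters.

Let $p_0$ be the propensity at $t=0$, and let $S=\sum_i(A_i-p_0)$, summed over the block. The likelihood is proportional to $e^{tS-K(t)}$, where
$$K(t)=m\big(\log(1-p_0+p_0e^t)-p_0t\big).$$
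Given $t$, the variable $S$ has mean $K'(t)$ and variance $K''(t)$. We have $K'(0)=0$. On $[-a,a]$, we also have $c_1m\le K''\le m/4$ and $|K'''|\le m$.

For real $z$, let $\varphi_z$ be the density on $[-a,a]$ proportional to $u\mapsto e^{uz-K(u)}$. Let $F_z$ be its distribution function. Put
$$s=\min\{a,m^{-1/2}\},\qquad h(x)=[2-4x]_1 .$$

Let $I_0\ge1$ be a large constant. If $ma^2\le I_0$, call the block *small* and set $\chi\equiv1$. Otherwise call it *large* and set $\chi(z)=(1-|z|/z_0)_+$, where $z_0=c_1ma/2$. For an amplitude $\nu\in(0,\frac12]$ chosen below, define
$$\Theta=\nu\,\chi(S)\,h(F_S(t)).$$

The two priors are indexed by a sign $\pm$. The algorithm has $t$ built in. It releases the list of members and, for each block, the value $\pm\Theta$. The score is $1$ for a member. For a non-member it is $g^0$ plus the released value. This gives claim 1.

**Step 1: the laws agree.** Given $A$, the block parameters are independent with densities $\varphi_S$. The variables $F_S(t)$ are therefore independent and uniform. Since $h(1-x)=-h(x)$, the released vector has a symmetric law given $A$. This gives claim 2.

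**Step 2: interference.** The variance of $\varphi_z$ is at most $a^2$. By the Brascamp–Lieb inequality, it is also at most $1/(c_1m)$. The derivative $\partial_zF_z(t)$ is the covariance of $u$ and $\mathbf 1\{u\le t\}$ under $\varphi_z$. Hence $-Cs\le\partial_zF_z(t)\le0$.

The function $\chi$ is also $Cs$-Lipschitz. So changing one membership changes $\Theta$ by at most $C\nu s$. The matrix $\Gamma$ is block diagonal, and this block has norm at most
$$C\nu sm. \tag{10}$$

**Step 3: the outcome model.** We claim that, for every $t\in[-a,a]$,
$$\big|\mathbb E_t[\Theta\mid A_i=0]\big|\le C\nu s/a. \tag{11}$$
By Step 2, conditioning on $A_i=0$ changes the mean by at most $C\nu s$. It is therefore enough to bound $\mathbb E_t\Theta$. For a small block, $s\ge a/\sqrt{I_0}$, and $|\Theta|\le\nu$ suffices.

For a large block, $s=m^{-1/2}$ and
$$\mathbb E_t|\chi(S)-\chi(K'(t))|\le\sqrt m/z_0\le Cs/a .$$
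Moreover, $\chi(K'(t))=0$ unless $|t|\le a/2$. It remains to bound $\mathbb E_th(F_S(t))$ for such $t$.

Put $v=\sqrt{K''(t)}$ and $\zeta=(z-K'(t))/v$. Under $\varphi_z$, the variable $y=v(u-t)$ has density proportional to $e^{\zeta y-V(y)}$ on an interval containing $[-va/2,va/2]$. By Taylor's theorem,
$$V(y)\ge cy^2,\qquad|V(y)-y^2/2|\le C|y|^3/\sqrt m .$$
For $|\zeta|\le1$, the $L^1(\mathbb R)$ distance between this unnormalized density and $e^{\zeta y-y^2/2}$ is thus at most $C/\sqrt m+Ce^{-cma^2}$. Writing $\Phi$ for the standard normal distribution function, we get
$$|F_z(t)-\Phi(-\zeta)|\le C/(a\sqrt m)\qquad\text{for }|\zeta|\le1 .$$
This constant does not depend on $I_0$. Choose $I_0$ so that the right side is at most $0.09$.

Now $\Phi(-1)<0.16$, and $F_z(t)$ decreases in $z$. For $|\zeta|\ge1$, both $h(F_z(t))$ and $h(\Phi(-\zeta))$ therefore equal $\operatorname{sign}\zeta$. So these two quantities differ by at most $Cs/a$ for every $z$.

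The function $\zeta\mapsto h(\Phi(-\zeta))$ is odd, monotone and bounded. By the Berry–Esseen theorem, its mean at $z=S$ is at most $C/\sqrt m$ in absolute value. This proves (11).

Choose $\nu$ so that $\nu s=c\min\{s,\lambda/m,ab\}$, with $c$ small. Then (10) gives Assumption 2.1. By symmetry, $\mu_i$ is constant on each block, and by (11) it lies within $b$ of $g^0$. So Assumption 2.2 holds as well.

**Step 4: separation.** Since $\pi_i\mu_i=\mathbb E_t[D_iw_iY_i]$, we have
$$N^+-N^-=-\frac2n\sum_i\mathbb E_t[D_iw_i\Theta],$$
where $\Theta$ refers to the block of record $i$. Write $w(t)=e^{f^0+t}$. Averaging over the prior and conditioning on $A$ gives
$$-\mathbb E[D_iw_i\Theta]=\nu\,\mathbb E\Big[D_i\chi(S)\int_0^{1/2}h(x)\Big(w(F_S^{-1}(1-x))-w(F_S^{-1}(x))\Big)dx\Big].$$
The integrand is nonnegative, and $h=1$ on $[0,\frac14]$. The interquartile range of $\varphi_S$ is at least $1/(2\max\varphi_S)$. The right side is therefore at least
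$$c\nu\,\mathbb E\big[D_i\chi(S)/\max\varphi_S\big].$$
We show that, with probability at least $c$, we have $D_i=1$, $\chi(S)\ge\frac12$ and $\max\varphi_S\le C/s$.

- **Small block.** Given $t$ and $A_i=0$, we have $\mathbb E|S|\le C\sqrt m$. So $|S|\le C\sqrt m$ with probability at least $\frac12$. In that case $|uS-K(u)|\le C$ on $[-a,a]$, and $\max\varphi_S\le C/a\le C/s$.
- **Large block.** With probability at least $c$, we have $|t|\le z_0/m$ and $A_i=0$. Then $|K'(t)|\le z_0/4$. For $I_0$ large, Chebyshev's inequality gives $|S|\le z_0/2$ with conditional probability at least $\frac12$. In that case $\chi(S)\ge\frac12$, and the mode of $\varphi_S$ lies in $[-a/2,a/2]$. Since $K''\le m/4$, the density is at least $c\max\varphi_S$ within $s/2$ of the mode. Hence $\max\varphi_S\le C/s$.

Thus $-\mathbb E[D_iw_i\Theta]\ge c\nu s$ for every record. Since $b\le1$ and $m\asymp n/k$, we have $\nu s\ge c\min\{ab,\lambda k/n,\sqrt{k/n}\}$. This gives claim 3. ∎

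## Appendix D. Proofs for Section 3

### D.1 Proof of Theorem 3.2

**Upper bound.** We use Theorem 1 of Mendelson and Vershynin [15]. Let a class be bounded by $1$, let $P$ be a probability measure, and let $0<t<1$. Then every $t$-separated subset of the class in $L^2(P)$ has size at most $(2/t)^{C\,\mathrm{fat}(ct)}$. Here $\mathrm{fat}$ is the fat-shattering dimension, and the constants are absolute.

Let $k$ be the least index with $\gamma_k(\mathcal F)\gamma_k(\mathcal G)\le\lambda k/n$. If there is none up to $n$, then $r_n\ge1$ and the bound is trivial. Otherwise $\lambda k/n\le r_n+\lambda/n$.

On every design, the cited theorem gives nets of radii
$$a=C\max\{\gamma_k(\mathcal F),1/n\},\qquad b=C\max\{\gamma_k(\mathcal G),1/n\}.$$
Their sizes are at most $e^{k'}$, with $k'=C'k\log n$. If $C'$ is large, then $ab\le\lambda k'/n$. Theorem 4.1 now gives the upper bound, since the extra term $e^{C\sqrt{\log n}}\lambda/n$ is $O(\lambda/\sqrt n)$.

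**Lower bound from shattering.** If two priors give the same law of the observations, every estimator has worst-case risk at least half the gap between the prior means. Also,
$$\min\{\lambda k/n,\sqrt{k/n}\}\ge\min\{\lambda k/n,1/\lambda\}.$$
Take $k$ attaining $r_n$; we may assume $r_n>0$. Pair $k$ points on which $\mathcal F$ has margin $\gamma_k(\mathcal F)/2$ with $k$ points on which $\mathcal G$ has margin $\gamma_k(\mathcal G)/2$. Theorem 5.1 and Lemma A.3 give
$$R_n\ge c\min\{r_n,1/\lambda\}-n^{-1/2}. \tag{12}$$

**Lower bound of order $\lambda/\sqrt n$.** Give all records the same features. Fix $f$ and $g$, and let $p_0$ and $g^0$ be the resulting propensity and outcome mean. Let the variables $\xi_j\in\{-1,1\}$ have mean $+\iota$ under one hypothesis and $-\iota$ under the other, where $\iota=1/(4\sqrt n)$.

Put $\vartheta=\lambda/(2n)$. Non-members get score $g^0$, and members get score $\sin(\vartheta\sum_jA_j\xi_j)$. Then $\Gamma_{ij}\le2\vartheta$, so both assumptions hold. By Pinsker's inequality, the two laws of $Z$ are within total variation distance $\frac12$.

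The mean member score is
$$\pm\operatorname{Im}\Big[(\cos\vartheta+\mathrm i\,\iota\sin\vartheta)\,(1-p_0+p_0\cos\vartheta+\mathrm i\,p_0\iota\sin\vartheta)^{n-1}\Big].$$
The product has modulus at least $\cos^n\vartheta\ge\frac78$. Its argument lies between $cn\iota\vartheta$ and $n\iota\tan\vartheta<1$. The two values of $\tau$ therefore differ by at least $c\lambda/\sqrt n$.

The two-point bound gives $R_n\ge c\lambda/\sqrt n$. In particular, $n^{-1/2}\le CR_n$, which absorbs the last term of (12). ∎

### D.2 Proof of Proposition 3.3

We have $\gamma_k(\mathcal F)=0$ for $k>\sqrt n$, so $r_n\le n^{-1/2}$.

For the lower bound, use $\lceil n^{2/3}\rceil$ blocks of sizes $m\asymp n^{1/3}$, with one feature value per block. Put $p=n^{-1/6}/4$ and $a=n^{-1/6}/\log n$. Independently in each block, the logit $t$ is $0$ with probability $1-p$, and is $\pm a$ with probability $p/2$ each. Let $S=\sum_i(A_i-\frac12)$, summed over the block.

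By Chernoff bounds, the following holds outside an event of probability $o(1/n)$: at most $\sqrt n$ logits are nonzero, and $|S|\le1/a$ in every block. The target is bounded and estimators may be clipped, so discarding this event changes risks and prior means by $o(1/n)$.

Given $S=z$, the posterior weights of $0$ and $\pm a$ are proportional to $1-p$ and $\frac p2e^{\pm az-K(a)}$, where $0\le K(a)\le ma^2/8$. Thus $\operatorname{Var}(t/a\mid z)\asymp p$ for $|z|\le1/a$. Let $\hat t(z)$ be the posterior mean of $t/a$ at $[z]_{1/a}$. Its derivative is at most $Cpa$ in absolute value.

For $|x|\le1$, let $Q(\cdot,x)$ be the quantile function of the density $y\mapsto1+xy$ on $[-\frac12,\frac12]$. It is $\frac14$-Lipschitz in $x$, and this density has mean $x/12$. Draw a uniform seed $V$ for each block as part of the prior.

Members get score $1$. Non-members get the released value, which is $Q(V,t/a)$ under the first prior and $Q(V,\hat t(S))$ under the second. The first algorithm has no interference. The second has $\|\Gamma\|_{\rm op}\le Cpam\le1$ for large $n$.

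When $|S|\le1/a$, both released values have density $1+\hat t(S)y$ given $A$, independently across blocks. The two laws of $(A,\theta)$ thus agree up to total variation $o(1/n)$.

As in Step 4 of Appendix C, the prior means of $N$ differ by
$$\frac1{12n}\sum_i\mathbb E\big[D_i\operatorname{Cov}(e^t,t/a\mid S)\big]+o(1/n)\ \ge\ cap .$$
Lemma A.3 gives $R_n\ge cn^{-1/3}/\log n$ for large $n$. ∎
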